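\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{prob}[thm]{Problem}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rH}{\widetilde{H}}
\newcommand{\Ch}{\operatorname{Ch}}

\title{The Space of Neural Codes in Dimension 1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The codes on $n$ neurons that finitely many sensors can detect from $n$ arcs on a circle form a simplicial complex. We show that this complex is pure and homotopy equivalent to $(S^2)^n/O(2)$, and we compute its integral homology. For intervals on a line, with the zero word removed and $n\ge3$, the complex is homotopy equivalent to an explicit wedge of suspended smash products of real projective spaces. Both complexes have $2$-torsion for every $n\ge4$.
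\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

A place cell fires when an animal is inside a certain region, its \emph{place field}. A population of $n$ such cells produces a binary word at each location, and the set of observed words is a \emph{neural code}. Much of the mathematical literature asks which codes can come from convex place fields \cite{ring,convex}. Rosen and Zhang \cite{RZ} treated linear and circular tracks through consecutive-ones matrices. They also considered multisets of codewords, which record how often each word is seen.

Here we study all of these codes together. A word can be discarded by removing its sensors, so the codes observable on a given track are the faces of a simplicial complex. A point of this complex lists the fraction of time spent on each codeword. The complex is therefore the space of all firing statistics that $n$ place cells can produce on the track, and we ask for its shape.

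\begin{ex}\label{ex:three}
Three arcs on a circle cannot produce all of $000,110,101,011$, and they cannot produce all of $111,001,010,100$. We will see in Section~\ref{sec:facets} that there are no other restrictions. The complex for $n=3$ is thus the join of the boundaries of two tetrahedra, which is a $5$-sphere.
\end{ex}

\subsection{Mathematical Setup}

A \emph{code} is a set $\cC\subseteq\FF_2^n$ of \emph{words}. Its $i$-th \emph{row} is $\{c\in\cC:c_i=1\}$, and a row is \emph{constant} if it is empty or all of $\cC$. We call $\cC$ \emph{linear} (resp.\ \emph{circular}) if its words have a linear (resp.\ cyclic) order in which every row is consecutive. These are the codes that are \emph{sensor-sparse} realizable in $\RR$ (resp.\ $S^1$), meaning that they are read from open intervals (resp.\ arcs) at finitely many points \cite[Proposition 2.1]{RZ}. A code is \emph{sensor-dense} realizable if it consists of the words read at all points.

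\begin{defn}
Let $\Delta_n$ be the simplicial complex of circular codes in $\FF_2^n$. Let $\Lambda_n$ be the complex of linear codes that do not contain the zero word $0$.
\end{defn}

We leave out $0$ because it can be added to any linear code, and would only make the complex a cone. A code $\cC$ is linear exactly when $\cC\cup\{0\}$ is circular, so $\Lambda_n$ is the link of $0$ in $\Delta_n$. We identify each complex with the space of probability distributions supported on its faces.

\begin{prob}[Facets]
What are the maximal codes?
\end{prob}

\begin{prob}[Homotopy]
What are the homotopy types of $\Delta_n$ and $\Lambda_n$?
\end{prob}

\begin{prob}[Homology]
What are their homology groups, and what do the classes represent?
\end{prob}

We solve these problems in Sections~\ref{sec:facets}, \ref{sec:homotopy} and \ref{sec:homology}. Two general topological lemmas are proved in Appendix~\ref{sec:appendix}.

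The individual faces of our complexes are well understood \cite{FG,Tucker71,Tucker72,HM}, but we know of no earlier study of the complexes themselves. Their closest relative is the Kalmanson complex of Terhorst \cite{Terhorst}, which Devadoss and Petti \cite{DP} studied as a space of phylogenetic networks. That complex fixes the columns of a circular-ones matrix and varies the rows. We fix the rows and vary the columns.

\subsection{Main Results}

Let $\gamma_n=1,1,4,27,248,\ldots$ count the perfect matchings of $[2n]$ whose chords have a connected crossing graph \cite{Stein}.

\begin{prop}\label{prop:facets}
Let $n\ge2$. Every maximal circular or linear code has exactly $2n$ words and is sensor-dense realizable. The complex $\Delta_n$ has $2^{n-2}(n-1)!\,\gamma_n$ facets, and $\Lambda_n$ has $n!\,\gamma_n/2$.
\end{prop}

In particular, the sensor-sparse and sensor-dense regimes generate the same complexes.

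An open arc in $S^1=\RR/\ZZ$ has a midpoint $\theta$ and a length $\ell\in[0,1]$. We take the arcs with $\ell=0$ and $\ell=1$ to be $\emptyset$ and $S^1$, and call them \emph{degenerate}. The space $\cA$ of arcs is then a $2$-sphere, on which the isometry group $O(2)$ of the circle acts with the two poles fixed. For an \emph{arrangement} $\cU=(U_1,\ldots,U_n)\in\cA^n$, let $\Phi(\cU)$ be the distribution of the word read at a uniformly random point. This defines a continuous map
\[
\Phi:Y_n\longrightarrow\Delta_n,\qquad\text{where } Y_n=\cA^n/O(2)=(S^2)^n/O(2).
\]
The map is onto, since we can lay out any distribution along a cyclic order of its support. It loses information, because separate clusters of arcs can be moved, permuted and reflected without changing the distribution. Our first theorem says that the homotopy type survives this loss. We write $\Sigma$ for suspension and $\wedge$ for smash product.

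\begin{thm}[Circle]\label{thm:circle}
For every $n\ge1$, the map $\Phi:(S^2)^n/O(2)\to\Delta_n$ is a homotopy equivalence.
\end{thm}

\begin{thm}[Line]\label{thm:line}
For every $n\ge3$,
\[
\Lambda_n\;\simeq\;\bigvee_{\pi}\ \Sigma^{\,n+|\pi|-1}\bigwedge_{B\in\pi}\RP^{|B|-2},
\]
where $\pi$ runs over the partitions of $[n]$ into blocks of size at least $3$.
\end{thm}

For $n\le2$ both complexes are simplices. The next linear cases are
\[
\Lambda_3\simeq S^4,\qquad \Lambda_4\simeq\Sigma^4\RP^2,\qquad \Lambda_5\simeq\Sigma^5\RP^3,\qquad \Lambda_6\simeq\Sigma^6\RP^4\vee\textstyle\bigvee_{10}S^9.
\]
Theorem~\ref{thm:line} gives the homology of $\Lambda_n$ directly. For the circle we obtain the following; see Table~\ref{table:homology}.

\begin{thm}\label{thm:homology}
Let $n\ge1$ and $\beta(n,m)=\sum_{k\ge m}\binom nk$.
\begin{enumerate}
\item There is an isomorphism of graded groups
\[
\rH_*(\Delta_n;\ZZ)\cong\bigoplus_{m=3}^n\rH_*\big(\Sigma^{m+1}\RP^{m-2};\ZZ\big)^{\oplus\beta(n,m)}.
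\]
\item The reduced rational homology lies in degrees $4j+1$ with $j\ge1$. As a representation of the symmetry group of the $n$-cube, $H_{4j+1}(\Delta_n;\QQ)$ is the space of signed measures $w:\{0,1\}^n\to\QQ$ whose marginals on all sets of at most $2j$ neurons vanish.
\end{enumerate}
\end{thm}

So the rational classes in degree $4j+1$ correspond to the changes in a firing distribution that correlations of order at most $2j$ cannot detect. The sphere of Example~\ref{ex:three} corresponds to the parity function. In our calculation it arises as the suspension of $\CP^2$ modulo conjugation, a quotient that Kuiper and Massey showed to be $S^4$ \cite{Kuiper,Massey}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cccccc}
 & $H_5$ & $H_6$ & $H_7$ & $H_8$ & $H_9$ & $H_{10}$\\ \hline
$\Delta_3$ & $\ZZ$ & & & & & \\
$\Delta_4$ & $\ZZ^5$ & $\ZZ/2$ & & & & \\
$\Delta_5$ & $\ZZ^{16}$ & $(\ZZ/2)^6$ & $\ZZ/2$ & & $\ZZ$ & \\
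$\Delta_6$ & $\ZZ^{42}$ & $(\ZZ/2)^{22}$ & $(\ZZ/2)^7$ & $\ZZ/2$ & $\ZZ^7$ & $\ZZ/2$
\end{tabular}
\vspace{3mm}
\caption{The nonzero reduced homology groups for $n\le6$.}
\label{table:homology}
\end{table}

\section{The Crossing Graph}\label{sec:crossing}

The complement of an arc is an arc, so a translate $\cC+v$ of a circular code is circular. We sort the circular codes into three types.

\begin{defn}
Let $\cC$ be a circular code.
\begin{itemize}
\item Neurons $i$ and $j$ \emph{cross} if $(c_i,c_j)$ takes all four values on $\cC$. This defines the \emph{crossing graph} on $[n]$.
\item $\cC$ is a \emph{path} if the rows of some translate $\cC+v$ form a chain under inclusion.
\item $\cC$ is \emph{branched} if it has no constant row, its crossing graph is disconnected, and it is not a path.
\end{itemize}
\end{defn}

A path has no crossings. Hence, for $n\ge2$, a circular code without constant rows either has a connected crossing graph, or is a path, or is branched, and these cases are exclusive. We show that the first two types have canonical arrangements and that the third contributes nothing to cohomology. The use of crossing components in Lemmas~\ref{lem:rigid}(1) and \ref{lem:cut} goes back to Fulkerson and Gross \cite{FG}; we include proofs in the form we need.

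\subsection{Canonical Arrangements}

The crossing graph of an arrangement $\cU$ is that of the support of $\Phi(\cU)$. Two arcs whose midpoints are at distance $d\in[0,\frac12]$ cross exactly when
\begin{equation}\label{eq:cross}
|\ell_i-\ell_j|<2d<\min(\ell_i+\ell_j,\ 2-\ell_i-\ell_j).
\end{equation}
An arrangement of nondegenerate arcs is \emph{axial} if its midpoints lie in one antipodal pair.

\begin{lem}\label{lem:rigid}
Suppose the support $\cC$ of $p\in\Delta_n$ has no constant row.
\begin{enumerate}
\item If the crossing graph of $\cC$ is connected, then $p$ has exactly one preimage in $Y_n$.
\item If $\cC$ is a path, then $p$ has exactly one axial preimage in $Y_n$. Otherwise it has none.
\end{enumerate}
\end{lem}

\begin{proof}
The distribution $p$ determines the length of every Boolean combination of the arcs.

For (1), number the neurons so that each initial segment induces a connected graph. If $U_k$ crosses $U_j$, then $U_k\cap U_j$ is a proper end segment of $U_j$ of known length. Given $U_j$, the arc $U_k$ is therefore determined by which endpoint of $U_j$ it contains, and the two options are mirror images. So $(U_1,U_2)$ is determined up to $O(2)$. For $k\ge3$, choose $j<k$ crossing $k$, and $i<k$ crossing $j$. The arcs $U_k$ and $U_i$ contain the same endpoint of $U_j$ exactly when $U_k\cap U_j$ and $U_i\cap U_j$ are nested. We can read this from $p$, so $U_k$ is determined.

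For (2), complementing an arc sends its midpoint to the antipode. Thus the axial arrangements are those that become concentric after some arcs are complemented, and their codes are paths. Conversely, a distribution with nested rows is determined by its one-neuron marginals, so it comes from concentric arcs of the right lengths. For uniqueness, two arcs in an axial arrangement share a midpoint exactly when they are nested.
\end{proof}

\subsection{Cuts}

Let $\cC$ be a circular code without constant rows. For $v\in\FF_2^n$, put $R_i^v=\{c\in\cC:c_i\ne v_i\}$; these sets are nonempty.

\begin{defn}
A \emph{cut} is a triple $(v,A,B)$, where $[n]=A\sqcup B$ with both parts nonempty, such that $R_i^v\cap R_j^v=\emptyset$ for all $i\in A$ and $j\in B$. Equivalently, each word agrees with $v$ on $A$ or on $B$. A neuron $i\in A$ \emph{dominates} if $R_j^v\subseteq R_i^v$ for all $j\in A$. The cut is \emph{good} if no neuron of $A$ dominates.
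\end{defn}

\begin{lem}\label{lem:cut}
If the crossing graph of $\cC$ is disconnected, then $\cC$ has a cut. If $\cC$ is branched, then it has a good cut.
\end{lem}

\begin{proof}
Translate so that $0\in\cC$, and write $R_i=R_i^0$. Now $i$ and $j$ cross exactly when $R_i$ and $R_j$ \emph{overlap}, that is, they meet and neither contains the other. For a component $K$ of the crossing graph, let $X_K=\bigcup_{i\in K}R_i$. Among the components for which $X_K$ is minimal under inclusion, let $B$ be one with the most neurons.

{\bf Claim:} \emph{For $j\notin B$, the row $R_j$ contains $X_B$ or is disjoint from it.}

Suppose first that $R_j$ lies in no $R_i$ with $i\in B$. Then each such $R_i$ lies in $R_j$ or is disjoint from it. Overlapping rows fall under the same alternative, and the claim follows because $B$ is connected.

Suppose instead that $R_j\subseteq R_i$ with $i\in B$, and let $K$ be the component of $j$. A row of $K$ that overlaps a subset of $R_i$ meets $R_i$ and does not contain it. Since it does not overlap $R_i$, it lies in $R_i$. Hence $X_K\subseteq R_i\subseteq X_B$, and minimality makes these sets equal. Then $R_i$ overlaps no row of $B$, so $|B|=1$. Our choice of $B$ gives $|K|=1$, so $R_j=X_B$. This proves the claim.

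By the claim, all words of $X_B$ agree on $A=[n]\setminus B$. Let $v$ take these common values on $A$ and vanish on $B$. Then $(v,A,B)$ is a cut.

Now suppose no cut is good. We show by induction on $|A|$ that, for every cut $(v,A,B)$, the sets $R_i^v$ with $i\in A$ form a chain. Let $|A|\ge2$ and let $i$ dominate. Adding the unit vector $e_i$ to $v$ complements $R_i^v$ and leaves the other sets unchanged, so $(v+e_i,A\setminus\{i\},B\cup\{i\})$ is a cut. By induction the other sets indexed by $A$ form a chain, and $R_i^v$ contains them all.

Since $(v,B,A)$ is also a cut, the sets indexed by $B$ form a chain too. They are disjoint from those indexed by $A$, so complementing them produces a single chain. Thus $\cC$ is a path.
\end{proof}

For $n\ge2$, the \emph{pattern} of a code is the list of its projections to all pairs of coordinates. The pattern determines the constant rows, the crossing graph, the cuts, the good cuts, and whether the code is a path.

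\begin{lem}\label{lem:toggle}
If $(v,A,B)$ is a good cut of $\cC$, then $\cC\cup\{v\}$ and $\cC\setminus\{v\}$ are circular and have the same pattern.
\end{lem}

\begin{proof}
Translate so that $v=0$. The nonzero words split into nonempty sets $\cC_A$ and $\cC_B$, supported in $A$ and in $B$. Setting the coordinates in $B$ to zero preserves circularity and turns $\cC$ into $\cC_A\cup\{0\}$. So $\cC_A$ is linear, and likewise $\cC_B$. Concatenating their orders shows that $\cC\cup\{0\}$ is linear, hence circular.

It remains to find, for each pair $i,j$, a nonzero word vanishing at both. If $i,j\in A$, take any word of $\cC_B$; the case $i,j\in B$ is symmetric. If $i\in A$ and $j\in B$, then some word of $\cC_A$ vanishes at $i$, because $i$ does not dominate.
\end{proof}

The \emph{intersection graph} of a code joins $i,j\in[n]$ when some word has $c_i=c_j=1$. We call a code \emph{connected} if this graph is connected. Below, $H_c^*$ is integral cohomology with compact supports (see Appendix~\ref{sec:appendix}). The next proof is an element matching of the kind used throughout \cite{Jonsson}.

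\begin{prop}\label{prop:acyclic}
For $n\ge2$, the following spaces have $H_c^*=0$:
\begin{enumerate}
\item the set of $p\in\Delta_n$ whose support is branched;
\item the set of $p\in\Lambda_n$ whose support $\cC$ is connected, with $\cC\cup\{0\}$ branched.
\end{enumerate}
\end{prop}

\begin{proof}
The first space is $K\setminus K'$, where $K$ is the subcomplex of codes with disconnected crossing graph, and $K'\subseteq K$ is the subcomplex of paths and codes with a constant row. It suffices to show that the relative chain complex, whose basis is the set of branched codes, is acyclic.

Deleting a word can only shrink the projections in the pattern, so we may filter by their total size. The associated graded complex has one summand for each branched pattern. For each such pattern fix a good cut $(v,A,B)$, using Lemma~\ref{lem:cut}. By Lemma~\ref{lem:toggle}, the circular codes with this pattern are closed under adding and deleting $v$. Adding $v$ is therefore a contracting homotopy of the summand.

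For (2), let $K$ consist of the $\cC\in\Lambda_n$ for which $\cC\cup\{0\}$ has a disconnected crossing graph. Let $K'$ consist of those for which $\cC$ is disconnected or $\cC\cup\{0\}$ is a path. Repeat the argument with the pattern of $\cC\cup\{0\}$, which also determines the intersection graph. A cut with $v=0$ would disconnect that graph. Hence $v\ne0$ is a vertex of $\Lambda_n$, and the same contraction applies.
\end{proof}

\section{The Facet Problem}\label{sec:facets}

An arrangement is \emph{generic} if it has $2n$ distinct endpoints. These divide the circle into $2n$ \emph{regions}. Each endpoint carries the word of an adjacent region, so the words of the regions form a sensor-dense realizable code.

\begin{proof}[Proof of Proposition~\ref{prop:facets}]
Every circular code $\cC$ lies in the code of a generic arrangement. Indeed, place sensors in a suitable cyclic order and put distinct endpoints in the gaps between them, using a short arc or its complement for each constant row. In particular $|\cC|\le2n$.

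Choose such an arrangement with as many crossing pairs as possible. Suppose that the word of a region $J$ also occurs in another region, and let the ends of $J$ belong to $U_i$ and $U_j$. If $i=j$, or if $i$ and $j$ cross, then these coordinates already distinguish $J$ from every other region. So $i\ne j$ and they do not cross. Exchanging the two ends of $J$ adds one crossing and changes no word except that of $J$, which still occurs elsewhere. This contradicts our choice. Hence the facets of $\Delta_n$ are the codes of generic arrangements with $2n$ distinct words. The maximal linear codes are the facets containing $0$, and cutting the circle in the zero region realizes them on the line.

Next, the $2n$ words are distinct exactly when the crossing graph is connected. If two regions have the same word, then no arc has its endpoints separated by a chord joining these regions. Both sides of the chord contain endpoints, so the graph is disconnected. Conversely, suppose the graph is disconnected, and take a cut $(v,A,B)$. The projections to $A$ and $B$ are circular codes containing those of $v$. So the number of words is at most $1+(2|A|-1)+(2|B|-1)<2n$.

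The facets of $\Lambda_n$ therefore come from the $n!\,\gamma_n$ connected matchings of $[2n]$ with labeled chords. Giving all regions equal length and applying Lemma~\ref{lem:rigid}(1), we see that two of these give the same code exactly when they are equal or mirror images. None is its own mirror image, since its chords would then be nested. This gives $n!\,\gamma_n/2$ facets. By translation, each of the $2^n$ vertices of $\Delta_n$ lies in this many facets, and dividing by $2n$ gives the other count.
\end{proof}

For $n=3$ we get $16$ facets with $6$ words each. The join in Example~\ref{ex:three} contains $\Delta_3$ and has the same number of facets, so the two are equal.

\section{The Homotopy Problem}\label{sec:homotopy}

Proposition~\ref{prop:acyclic} disposes of the branched codes. On the side of arrangements, we dispose of the non-axial ones with a disconnected crossing graph. The reason this works is that \eqref{eq:cross} is a convex condition on the lengths.

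\subsection{Circular Case}

Let $Y_n^\circ\subseteq Y_n$ consist of the arrangements of nondegenerate arcs. It is the preimage of the set $\Delta_n^\circ$ of distributions whose support has no constant row, so $\Phi:Y_n^\circ\to\Delta_n^\circ$ is proper.

\begin{prop}\label{prop:interior}
For all $n\ge0$, the map $\Phi:Y_n^\circ\to\Delta_n^\circ$ induces an isomorphism on $H_c^*$.
\end{prop}

\begin{proof}
For $n\le1$ it is a homeomorphism. For $n\ge2$ we apply Lemma~\ref{lem:compare}. Let $E_1\subseteq Y_n^\circ$ and $D_1\subseteq\Delta_n^\circ$ be the closed sets where the crossing graph is disconnected. Let $E_0$ consist of the axial arrangements and $D_0$ of the distributions supported on paths. Lemma~\ref{lem:rigid} gives the two required bijections, and Proposition~\ref{prop:acyclic}(1) gives $H_c^*(D_1\setminus D_0)=0$.

Let $X\subseteq(S^1)^n$ be the open set of midpoint vectors that do not lie in an antipodal pair. Let $\Omega'=X\times(0,1)^n$, and let $\Omega\subseteq\Omega'$ be the open set where the crossing graph is connected. Then $E_1\setminus E_0=(\Omega'\setminus\Omega)/O(2)$.

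Fix $\theta\in X$. At the length vector $\ell^*=(\frac12,\ldots,\frac12)$, two arcs cross exactly when their midpoints are neither equal nor antipodal. The crossing graph there is complete multipartite with at least two parts, so it is connected. If a pair satisfies \eqref{eq:cross} at some $\ell$, then $0<d<\frac12$, so the pair crosses at $\ell^*$ as well. By convexity it crosses along the whole segment from $\ell$ to $\ell^*$. Thus the fibers of $\Omega$ and $\Omega'$ are star-shaped about $\ell^*$, and Lemma~\ref{lem:ray} gives $H_c^*(E_1\setminus E_0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circle}]
Filter $\Delta_n$ by the number $k$ of nonconstant rows, and filter $Y_n$ by the preimages. On the $k$-th stratum, $\Phi$ is a disjoint union of $2^{n-k}\binom nk$ copies of $Y_k^\circ\to\Delta_k^\circ$. By Proposition~\ref{prop:interior} and the five lemma, $\Phi$ is an isomorphism on integral cohomology, hence on homology.

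Any three words form a circular code, so $\Delta_n$ contains the $2$-skeleton of the simplex on its vertices and is simply connected. For $Y_n$, rotate the midpoint of $U_n$ to $0$ and use $\ell_n$ as a parameter. This presents $Y_n$ as the double mapping cylinder of two copies of the quotient map $\cA^{n-1}/\{\pm1\}\to Y_{n-1}$. The source is connected and $Y_0$ is a point, so $Y_n$ is simply connected by van Kampen's theorem and induction. Whitehead's theorem completes the proof.
\end{proof}

\subsection{Linear Case}

Here we first work modulo the subcomplex $\Lambda_n'\subseteq\Lambda_n$ of disconnected codes, in the spirit of Vassiliev's complex of connected graphs \cite{Vassiliev}. We then assemble the components.

Let $M_n\subseteq Y_n$ consist of the arrangements with $\sum\ell_j=\frac12$. The coordinates $z_j=\ell_je^{2\pi\sqrt{-1}\,\theta_j}$ identify $M_n$ with a sphere in $\CC^n$ modulo $O(2)$, that is, with $\CP^{n-1}$ modulo conjugation. We view $M_{n-1}$ as the subspace where $U_n$ is empty. Its complement is $\CC^{n-1}$ modulo conjugation, which is $\RR^{n-1}\times(\RR^{n-1}/\{\pm1\})$. Taking one-point compactifications gives
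\begin{equation}\label{eq:quotient}
M_n/M_{n-1}\simeq\Sigma^n\RP^{n-2}\qquad(n\ge2).
\end{equation}

On $M_n$ the zero word has probability at least $\frac12$ and less than $1$. Conditioning on a nonzero word therefore defines a continuous map $\Psi:M_n\to\Lambda_n$.

\begin{prop}\label{prop:connected}
For $n\ge2$, the map $\Psi:(M_n,M_{n-1})\to(\Lambda_n,\Lambda_n')$ induces an isomorphism on relative homology.
\end{prop}

\begin{proof}
Put $D=\Lambda_n\setminus\Lambda_n'$ and $E=\Psi^{-1}(D)$. On relative cohomology, our map is the composite
\[
H_c^*(D)\longrightarrow H_c^*(E)\longrightarrow H_c^*(M_n\setminus M_{n-1}).
\]
An arrangement lies in $E$ when its arcs are nonempty and have a connected union. This union is an arc of length at most $\frac12$, so it lifts to $\RR$. We may thus regard $E$ as the space of $n$-tuples of nonempty bounded open intervals with connected union, modulo affine bijections of $\RR$. Two intervals meet when $2|\theta_i-\theta_j|<\ell_i+\ell_j$. They cross when, in addition, $|\ell_i-\ell_j|<2|\theta_i-\theta_j|$.

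{\bf Claim:} \emph{The first map is an isomorphism.}

Rescaling the union to have length $\frac12$ identifies $\Psi^{-1}(p)$ with $\Phi^{-1}(\frac12p+\frac12\delta_0)$ for each $p\in D$, where $\delta_0$ is the point mass at $0$. An open arc of length $\frac12$ contains no antipodal pair, so the axial arrangements in this fiber are the concentric ones.

We apply Lemma~\ref{lem:compare}. Write $\cC$ for the support of $p$. Let $D_1$ be the set where $\cC\cup\{0\}$ has a disconnected crossing graph, and $D_0$ the set where it is a path. Let $E_1=\Psi^{-1}(D_1)$, and let $E_0$ consist of the concentric arrangements. Lemma~\ref{lem:rigid} gives the two bijections, and Proposition~\ref{prop:acyclic}(2) gives $H_c^*(D_1\setminus D_0)=0$.

To treat $E_1\setminus E_0$, normalize a nonconcentric arrangement so that $\min\theta_i=-1$ and $\max\theta_i=1$. Let $X$ be the set of such vectors $\theta$. Inside $X\times(0,\infty)^n$, let $\Omega'$ be the open set where the intersection graph is connected, and $\Omega$ the open set where the crossing graph is connected. Then $E_1\setminus E_0=(\Omega'\setminus\Omega)/\{\pm1\}$. At $\ell^*=(5,\ldots,5)$ all intervals meet, and two of them cross exactly when their midpoints differ. So both graphs are connected at $\ell^*$, and they contain every edge that occurs for any $\ell$ with the same $\theta$. The edge conditions are convex in $\ell$, so the fibers of $\Omega$ and $\Omega'$ are star-shaped about $\ell^*$. Lemma~\ref{lem:ray} gives $H_c^*(E_1\setminus E_0)=0$, proving the claim.

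{\bf Claim:} \emph{The second map is an isomorphism.}

Return to the normalization $\sum\ell_j=\frac12$, and rotate so that $\theta_n=0$. Then $M_n\setminus M_{n-1}$ is the quotient by conjugation of
\[
W=\Big\{z\in\CC^{n-1}:\ \textstyle\sum|z_j|<\frac12\Big\}.
\]
Let $W'\subseteq W$ be the set where no $z_j$ lies in $(-\infty,0]$, and let $W''\subseteq W'$ be the preimage of $E$. Let $z^*=(\frac1{2n},\ldots,\frac1{2n})$, the point at which all $n$ arcs coincide.

Both $W$ and $W'$ are star-shaped about $z^*$. In the polar coordinates $(\theta_j,\ell_j)_{j<n}$ with $|\theta_j|<\frac12$, the set $W'$ is convex. In these coordinates $W''$ is star-shaped about $z^*$, because each condition $2|\theta_i-\theta_j|<\ell_i+\ell_j$ is convex and holds at $z^*$. Conjugation is linear in both coordinate systems and fixes $z^*$. By Lemma~\ref{lem:ray}, with $X$ a point, the quotients of $W\setminus W'$ and $W'\setminus W''$ have $H_c^*=0$. The claim follows.
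\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
For $m\ge2$, let $T_m$ be $M_m$ with a cone attached along $M_{m-1}$. By \eqref{eq:quotient}, $T_m\simeq\Sigma^m\RP^{m-2}$. The map $\Psi$ sends $M_{m-1}$ into $\Lambda_{m-1}$, and the cone on $\Lambda_{m-1}$ with apex $e_m$ lies in $\Lambda_m'$. So $\Psi$ extends over the cone to a map $T_m\to\Lambda_m$. By Proposition~\ref{prop:connected} and excision, the composite
\begin{equation}\label{eq:split}
\rH_*(T_m)\longrightarrow\rH_*(\Lambda_m)\longrightarrow H_*(\Lambda_m,\Lambda_m')
\end{equation}
is an isomorphism.

For each $B\subseteq[n]$ with $|B|\ge2$, choose a simplicial approximation $f_B:T_B\to\Lambda_B$ of this map on the neuron set $B$. Linear codes on disjoint sets of neurons can be concatenated. Each partition $\pi$ of $[n]$ without singletons therefore gives a map of joins
\[
f_\pi:\ T_\pi=\mathop{\ast}_{B\in\pi}T_B\longrightarrow\mathop{\ast}_{B\in\pi}\Lambda_B\subseteq\Lambda_n.
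\]

Let $\Ch$ denote the augmented simplicial chain complex, graded by number of vertices, so that joins become tensor products. Let $F^r\subseteq\Ch(\Lambda_n)$ be spanned by the codes whose intersection graph has at least $r$ components. Every nonzero word is supported in a single component, so
\[
F^r/F^{r+1}=\bigoplus_{|\pi|=r}\ \bigotimes_{B\in\pi}Q_B.
\]
Here $\pi$ runs over all partitions of $[n]$ with $r$ blocks, and $Q_B$ is the quotient of $\Ch(\Lambda_B)$ whose basis is the set of connected codes on $B$. If $B=\{i\}$, this basis consists of the empty code and $\{e_i\}$, so $Q_B$ is acyclic. If $|B|\ge2$, then $\Ch(T_B)\to Q_B$ is a chain homotopy equivalence, by \eqref{eq:split} and because both complexes are bounded and free.

Filter $\bigoplus_\pi\Ch(T_\pi)$ by the condition $|\pi|\ge r$. The sum of the maps $f_\pi$ respects the filtrations, and we have just shown that it is a homology isomorphism on each graded piece. Hence
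\[
\bigoplus_\pi\rH_*(T_\pi)\longrightarrow\rH_*(\Lambda_n)
\]
is an isomorphism.

A code with three words fails to be linear only if all three pairs of words are rows, and then each word has at least two $1$'s. So the $1$-skeleton of $\Lambda_n$ lies in the closed star of $e_1$, and $\Lambda_n$ is simply connected. The spaces $T_\pi$ are simply connected too. After homotoping the $f_\pi$ to based maps, Whitehead's theorem gives $\bigvee_\pi T_\pi\simeq\Lambda_n$.

Finally, $T_2$ is contractible, so partitions with a block of size $2$ may be dropped. A join of $r$ complexes is homotopy equivalent to the $(r-1)$-fold suspension of their smash product, which gives the stated formula.
\end{proof}

\section{The Homology Problem}\label{sec:homology}

By Theorem~\ref{thm:circle}, it remains to compute the homology of $Y_n$. The methods of this section are standard in transformation groups; see \cite{Bredon}.

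\subsection{Integral Homology}

We claim no novelty for the following calculation for $\CP^{k-1}$ modulo conjugation, and prove it for completeness.

\begin{lem}\label{lem:M}
For $k\ge1$, we have $\rH_*(M_k;\ZZ)\cong\bigoplus_{m=3}^k\rH_*(\Sigma^m\RP^{m-2};\ZZ)$.
\end{lem}

\begin{proof}
We use the filtration $M_1\subset\cdots\subset M_k$, where $M_1$ is a point, together with \eqref{eq:quotient}. Over $\ZZ[\frac12]$, the reduced homology of $\Sigma^m\RP^{m-2}$ is zero for even $m$, and is free of rank one in degree $2m-2$ for odd $m$. These degrees are divisible by $4$, so all connecting maps vanish. This gives the ranks and excludes odd torsion.

Over $\FF_2$, the filtration gives $\dim\rH_*(M_k)\le\sum_{m=2}^k(m-2)=\binom{k-1}2$, with equality exactly when all connecting maps vanish. Let $F=\RP^{k-1}$ be the fixed set of conjugation, and put $a_i=\dim H_i(M_k,F)$. The Smith exact sequence \cite[Chapter III]{Bredon} contains
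\[
H_{i+1}(M_k,F)\longrightarrow H_i(M_k,F)\oplus H_i(F)\longrightarrow H_i(\CP^{k-1}).
\]
So $a_{i+1}-a_i\ge\dim H_i(F)-\dim H_i(\CP^{k-1})$, and summing gives
\[
a_{i+1}\ge\#\{j:\ 0\le j<k,\ j\le i<2j\}.
\]
Thus $\sum a_i\ge\binom k2$. Since $\dim\rH_*(F)=k-1$, we get $\dim\rH_*(M_k)\ge\binom{k-1}2$. Equality holds, which gives the mod $2$ Betti numbers and short exact sequences
\[
0\to\rH_*(M_{m-1};\FF_2)\to\rH_*(M_m;\FF_2)\to\rH_*(\Sigma^m\RP^{m-2};\FF_2)\to0.
\]

These sequences commute with the Bockstein differential. The Bockstein homology of the right-hand term lies in degrees divisible by $4$, so by induction the same holds for $M_k$. A summand $\ZZ/2^r$ with $r\ge2$ would contribute in two consecutive degrees. Hence all torsion has order $2$, and the integral homology is determined by the rational and mod $2$ Betti numbers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:homology}(1)]
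For nonempty $S\subseteq[n]$, let $Z_S$ be the one-point compactification of $(\cA\setminus\{\emptyset\})^S/O(2)\cong\CC^S/O(2)$. Then $Z_S\cong\Sigma M_{|S|}$. Let $q_S:Y_n\to Z_S$ forget the arcs outside $S$, sending an arrangement to $\infty$ if some arc in $S$ is empty.

Let $Y^{(k)}\subseteq Y_n$ be the set where at most $k$ arcs are nonempty. Then $Y^{(0)}$ is a point, and the maps $q_S$ identify $Y^{(k)}/Y^{(k-1)}$ with $\bigvee_{|S|=k}Z_S$. We claim that they induce an isomorphism
\[
\bigoplus_{1\le|S|\le k}\rH^*(Z_S)\longrightarrow\rH^*(Y^{(k)}).
\]
Indeed, the claim for $k-1$ provides a splitting of the restriction $\rH^*(Y^{(k)})\to\rH^*(Y^{(k-1)})$. The kernel of the restriction is then $\bigoplus_{|S|=k}\rH^*(Z_S)$, which proves the claim for $k$. By universal coefficients,
\[
\rH_*(Y_n)\cong\bigoplus_{k\ge1}\rH_*(\Sigma M_k)^{\oplus\binom nk}.
\]
Now apply Lemma~\ref{lem:M} and Theorem~\ref{thm:circle}.
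\end{proof}

\subsection{Rational Homology}

\begin{proof}[Proof of Theorem~\ref{thm:homology}(2)]
The statement about degrees follows from part (1). The symmetries of the cube act on $\cA^n$ by permuting and complementing arcs. They commute with $O(2)$ and with $\Phi$, and the identifications below respect them. We use rational coefficients.

Let $V=\{0,1\}^n\subseteq\cA^n$ be the set of arrangements of degenerate arcs. Stabilizers outside $V$ are finite, so
\[
H^*(Y_n,V)\cong H^*_{O(2)}(\cA^n,V).
\]
The right side is the part of $H^*_{SO(2)}(\cA^n,V)$ fixed by a reflection.

We have $H^*_{SO(2)}(V)=\QQ[u]\otimes\QQ^V$ with $\deg u=2$. The module $H^*_{SO(2)}(S^2)$ is free over $\QQ[u]$ on $1$ and a class $x$ that restricts to $0$ and $u$ at the two poles. So $H^*_{SO(2)}(\cA^n)$ is free on the products $\prod_{i\in S}x_i$, and these restrict to the functions $u^{|S|}\prod_{i\in S}c_i$ on $V$. Restriction is therefore injective. Its image in degree $2d$ is $u^dP_d$, where $P_d\subseteq\QQ^V$ is the space of polynomial functions of degree at most $d$. Hence
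\[
H^{2d+1}_{SO(2)}(\cA^n,V)\cong u^d\,(\QQ^V/P_d).
\]
A reflection fixes $V$ and negates $u$, so exactly the terms with $d=2j$ are invariant. For $j\ge1$ we obtain $H^{4j+1}(\Delta_n)\cong\QQ^V/P_{2j}$. Its dual consists of the signed measures that annihilate $P_{2j}$, which are the ones in the statement.
\end{proof}

\section{Conclusion}

We have described the facets, the homotopy type and the homology of the complex of $1$-dimensional codes, on both the line and the circle. We end with some consequences and questions.

\subsection{Consequences}

Rosen and Zhang ask for an enumeration of codes. Euler characteristics give a signed count in the sensor-sparse regime.

\begin{cor}
Counting the empty code, we have
\[
\sum_{\cC\in\Delta_n}(-1)^{|\cC|}=(n-3)2^{n-2}+1\quad(n\ge1),
\qquad
\sum_{n\ge0}\frac{x^n}{n!}\sum_{\cC\in\Lambda_n}(-1)^{|\cC|}=e^{\,x-\sinh x}.
\]
\end{cor}

\begin{proof}
Each sum over codes is the negative of a reduced Euler characteristic. By Theorem~\ref{thm:homology}, the first is $\sum_{j\ge1}\beta(n,2j+1)=\sum_{k\ge1}\binom nk\lfloor\frac{k-1}2\rfloor$, which has the stated value. In Theorem~\ref{thm:line}, a partition contributes rational homology only if all its blocks are odd. It then contributes one class in degree $2n-|\pi|-1$, hence $(-1)^{|\pi|}$ to the sum. The exponential formula finishes the proof.
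\end{proof}

\begin{cor}
For $n\ge4$, the complex $\Delta_n$ is not Cohen--Macaulay over any field, and $\Lambda_n$ is not Cohen--Macaulay in characteristic $2$. In particular, neither is shellable.
\end{cor}

\begin{proof}
A Cohen--Macaulay complex has no reduced homology below its dimension \cite{Reisner}. But $H_5(\Delta_n;\ZZ)$ has positive rank and $5<2n-1$. Likewise $H_{n+1}(\Lambda_n;\ZZ)=\ZZ/2$ and $n+1<2n-2$.
\end{proof}

Our results also describe the space of pairwise statistics.

\begin{cor}
The set of matrices $(\operatorname{length}(U_i\cap U_j))_{i,j\in[n]}$ of arrangements of $n$ arcs is homeomorphic to $\Delta_n$, and so is homotopy equivalent to $(S^2)^n/O(2)$.
\end{cor}

\begin{proof}
This set is the image of the compact space $\Delta_n$ under the linear map $p\mapsto(\Pr(c_i=c_j=1))_{i,j}$, so we need only injectivity. If two distinct points have the same image, then so do two distinct rational points $p,q$. Translating both by a word in the support of $p$, we may assume this support is linear. Clearing denominators gives $0$-$1$ matrices $P,Q$ of the same size with $PP^T=QQ^T$, where $P$ has consecutive ones in each row. By a theorem of Fulkerson and Gross \cite{FG}, such matrices differ by a permutation of columns. So $p=q$, a contradiction.
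\end{proof}

\subsection{Open Problems}

\begin{itemize}
\item Sensor-dense codes are not closed under deleting words. What is the homotopy type of the poset that they form?
\item Is $\Delta_n$ homotopy equivalent to the wedge of the spaces $\Sigma M_{|S|}$ over nonempty $S\subseteq[n]$? We have shown only that their homology groups agree.
\item The links of the vertices of $\Delta_n$ are copies of $\Lambda_n$. What are the links of larger codes?
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{Bredon} G. E. Bredon, \emph{Introduction to Compact Transformation Groups}, Academic Press, 1972.

\bibitem{convex} C. Curto, E. Gross, J. Jeffries, K. Morrison, M. Omar, Z. Rosen, A. Shiu and N. Youngs, What makes a neural code convex?, \emph{SIAM J. Appl. Algebra Geom.} 1 (2017).

\bibitem{ring} C. Curto, V. Itskov, A. Veliz-Cuba and N. Youngs, The neural ring: an algebraic tool for analyzing the intrinsic structure of neural codes, \emph{Bull. Math. Biol.} 75 (2013).

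\bibitem{DP} S. L. Devadoss and S. Petti, A space of phylogenetic networks, arXiv:1607.06978.

\bibitem{FG} D. R. Fulkerson and O. A. Gross, Incidence matrices and interval graphs, \emph{Pacific J. Math.} 15 (1965).

\bibitem{HM} W.-L. Hsu and R. M. McConnell, PC trees and circular-ones arrangements, \emph{Theoret. Comput. Sci.} 296 (2003).

\bibitem{Illman} S. Illman, The equivariant triangulation theorem for actions of compact Lie groups, \emph{Math. Ann.} 262 (1983).

\bibitem{Jonsson} J. Jonsson, \emph{Simplicial Complexes of Graphs}, Lecture Notes in Math. 1928, Springer, 2008.

\bibitem{Kuiper} N. H. Kuiper, The quotient space of $\CP(2)$ by complex conjugation is the 4-sphere, \emph{Math. Ann.} 208 (1974).

\bibitem{Massey} W. S. Massey, The quotient space of the complex projective plane under conjugation is a 4-sphere, \emph{Geom. Dedicata} 2 (1973).

\bibitem{Reisner} G. A. Reisner, Cohen--Macaulay quotients of polynomial rings, \emph{Adv. Math.} 21 (1976).

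\bibitem{RZ} Z. Rosen and Y. X. Zhang, Convex neural codes in dimension 1, arXiv:1702.06907.

\bibitem{Spanier} E. H. Spanier, \emph{Algebraic Topology}, McGraw-Hill, 1966.

\bibitem{Stein} P. R. Stein, On a class of linked diagrams, I. Enumeration, \emph{J. Combin. Theory Ser. A} 24 (1978).

\bibitem{Terhorst} J. Terhorst, The Kalmanson complex, arXiv:1102.3177.

\bibitem{Tucker71} A. Tucker, Matrix characterizations of circular-arc graphs, \emph{Pacific J. Math.} 39 (1971).

\bibitem{Tucker72} A. Tucker, A structure theorem for the consecutive 1's property, \emph{J. Combin. Theory Ser. B} 12 (1972).

\bibitem{Vassiliev} V. A. Vassiliev, Complexes of connected graphs, in \emph{The Gelfand Mathematical Seminars, 1990--1992}, Birkh\"auser, 1993.

\end{thebibliography}

\appendix

\section{Topological Tools}\label{sec:appendix}

All spaces here are locally compact and Hausdorff, and $H_c^*$ is Alexander--Spanier cohomology with compact supports \cite[Chapter 6]{Spanier}. It equals the reduced cohomology of the one-point compactification $Z^+$. A closed subset $Z'\subseteq Z$ gives a long exact sequence
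\[
\cdots\to H_c^i(Z\setminus Z')\to H_c^i(Z)\to H_c^i(Z')\to\cdots.
\]
For a pair of finite complexes, $H_c^*(Z\setminus Z')$ is the usual relative cohomology, and a map of such pairs is an integral homology isomorphism exactly when it is an integral cohomology isomorphism. The orbit space of a smooth action of a compact Lie group on a compact manifold is triangulable \cite{Illman}, so $Y_n$ is a finite complex. The pair $(M_n,M_{n-1})$ is compact and semialgebraic, so it is triangulable as well.

\begin{lem}\label{lem:ray}
Let a compact group $G$ act on a space $X$ and linearly on $\RR^k$, fixing $x^*\in\RR^k$. Let $\Omega\subseteq\Omega'$ be invariant open subsets of $X\times\RR^k$. Suppose that the fibers of both sets over every point of $X$ contain $x^*$ and are star-shaped about it. Then $H_c^*((\Omega'\setminus\Omega)/G)=0$.
\end{lem}

\begin{proof}
We may take $x^*=0$. Put $Z=\Omega'\setminus\Omega$ and define $h:Z^+\times[0,1]\to Z^+$ as follows. If $s>0$ and $(b,x/s)\in\Omega'$, let $h((b,x),s)=(b,x/s)$. This point lies in $Z$ because the fibers of $\Omega$ are star-shaped. In all other cases let the value be $\infty$.

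The set where $h$ is finite is open, and $h$ is continuous on it. For compact $K\subseteq Z$, the set $h^{-1}(K)$ is the image of the compact set
\[
\{((b,y),s)\in K\times[0,1]:\ (b,sy)\notin\Omega\}
\]
under $((b,y),s)\mapsto((b,sy),s)$. Here we use that $(b,0)\in\Omega$ and that the fibers of $\Omega'$ are star-shaped. So $h^{-1}(K)$ is closed, and $h$ is continuous everywhere. It is equivariant, equals the identity at $s=1$, and is constant at $s=0$. Hence $(Z/G)^+=Z^+/G$ is contractible.
\end{proof}

\begin{lem}\label{lem:compare}
Let $f:E\to D$ be a proper map, and let $E_0\subseteq E_1\subseteq E$ and $D_0\subseteq D_1\subseteq D$ be closed sets with $E_1=f^{-1}(D_1)$. Suppose that $f$ restricts to bijections $E_0\to D_0$ and $E\setminus E_1\to D\setminus D_1$, and that
\[
H_c^*(E_1\setminus E_0)=H_c^*(D_1\setminus D_0)=0.
\]
Then $f$ induces an isomorphism on $H_c^*$.
\end{lem}

\begin{proof}
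The two bijections are continuous and proper, so they are homeomorphisms. By the vanishing hypothesis, the restrictions $H_c^*(D_1)\to H_c^*(D_0)$ and $H_c^*(E_1)\to H_c^*(E_0)$ are isomorphisms. Therefore $f^*:H_c^*(D_1)\to H_c^*(E_1)$ is an isomorphism. Apply the five lemma to the long exact sequences of $D_1\subseteq D$ and $E_1\subseteq E$.
\end{proof}

\end{document}
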